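# Learning Curves of Network Experiments with Limited Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

How does the minimax risk $R_m$ of a network experiment on $n$ units depend on the number $m$ of measured outcomes? Subsampling the standard estimators suggests $R_m\asymp 1/m+R_n$. We show that this is false and determine every possible behavior under arbitrary neighborhood interference. A law $R_{N^x}=N^{-f(x)+o(1)}$ occurs for some sequence of networks if and only if $f(0)=0$, $f$ is nondecreasing and 1-Lipschitz, and $f(kx)\le kf(x)$ for every **even** integer $k$. The last inequality can fail for $k=3$. The characterization holds for the direct effect and for the global effect. We also show that a budget $m_n$ preserves consistency on all networks exactly when it grows at least as a power of $n$, and that some effects can be estimated consistently although no design makes a nonnegatively weighted estimator consistent.

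## 1. Introduction

An experiment on a network faces two restrictions. Interference limits which potential outcomes can be revealed together, and cost limits how many of the revealed outcomes can be measured.

Zhang et al. (2025) combined the two by joining active sampling to the conflict graph design of Kandiros et al. (2024). Their Proposition 6.3 bounds the risk of the resulting procedure by a term for the actively sampled units plus a term for the network. One might expect the optimal risk to separate too. For bounded outcomes, subsampling $m$ terms of an accurate Horvitz–Thompson (HT) estimator adds only $O(1/m)$ to its risk. This suggests

$$R_m\asymp 1/m+R_n. \tag{1}$$

Under (1), any attainable risk $\varepsilon$ would be attainable, up to a constant, from $O(1/\varepsilon)$ measurements. This leads to our central question: *which functions $m\mapsto R_m$ can occur?*

Many more occur than (1) allows. A network can force every feasible sample to be unrepresentative of the population. The effect can then be recovered by extrapolation, which requires many measurements. Our contributions are as follows.

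- We prove that $R_{m^k}\gtrsim (R_m/4)^k$ for every network and every even $k$.
- We prove that this law and three elementary constraints describe all learning curves. In particular, an attainable risk $\varepsilon$ can require $\varepsilon^{-100}$ measurements, or any other fixed power.
- We determine which budgets preserve consistency, show that negative weights can be indispensable, and show that (1) fails even for networks of bounded degree.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 gives the main result, Sections 5 and 6 give consequences, and Section 7 concludes. Proofs are in the appendices.

## 2. Literature review

**Treatment effects from limited samples.** Without interference, Addanki et al. (2022), Ghadiri et al. (2023) and Zhang et al. (2025) use covariates to decide whom to measure. Sudijono et al. (2026) develop minimax theory for survey experiments. In these settings risk $O(1/m)$ is always available. The network extension in Zhang et al. (2025) is our starting point. It analyzes one procedure and does not give a lower bound under interference.

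**Minimax theory under interference.** Kandiros et al. (2024) prove $R_n=O(\lambda/n)$, where $\lambda$ is the largest eigenvalue of the conflict graph. Kandiros, Harshaw & Sävje (2026) improve this bound and prove lower bounds, with every outcome measured. Karwa & Airoldi (2026) treat general exposure mappings and budgets on the number of *treated* units. They also give a fixed design under which HT is not rate optimal. Our budget is on *measured* units, and our separation from HT holds under all designs.

**Techniques.** Describing minimax risk by a modulus of continuity goes back to Donoho & Liu (1991), and deriving the matching estimator by duality follows Polyanskiy & Wu (2019). We also use Maurey's sampling argument (Pisier, 1981), the score argument behind the van Trees inequality (Gill & Levit, 1995), and tensor powers of vectors, as in Alon (2009).

Signed extrapolation appears in population recovery (Polyanskiy et al., 2017), weighted pseudorandomness (Braverman et al., 2018), and rollout designs for polynomial outcomes (Cortez et al., 2022). Klartag & Regev (2011) analyze random slices of the sphere through spherical harmonics. Our construction extrapolates from such slices with no model for the outcomes.

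## 3. Framework and notation

Let $G$ be a known graph on $n$ units and $z\in\{0,1\}^n$ a treatment assignment.

**Assumption 3.1** (Arbitrary neighborhood interference). The outcome of unit $i$ is a fixed function of the treatments in its closed neighborhood.

**Definition 3.2** (Effects). An effect specifies two distinct treatment patterns on each closed neighborhood, called exposures 1 and 0. With $Y_i(1),Y_i(0)$ the corresponding outcomes, $\tau=n^{-1}\sum_i(Y_i(1)-Y_i(0))$. For the direct treatment effect (DTE), exposure 1 treats $i$ alone. For the global average treatment effect (GATE), it treats the whole closed neighborhood. In both, exposure 0 treats nobody there.

A *cell* is a pair $c=(i,a)$ with $a\in\{0,1\}$, and $a$ is its *arm*. Put $y_{(i,1)}=Y_i(1)$ and $y_{(i,0)}=-Y_i(0)$. Write $\operatorname{avg}$ for the average over the $2n$ cells, so that $\tau=2\operatorname{avg}y$. Let $\|y\|_p=(\operatorname{avg}|y|^p)^{1/p}$, and write $|v|$ for a Euclidean norm. Let $S(z)$ be the set of cells whose exposure occurs under $z$. It contains at most half of the cells.

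Fix $p\in[2,\infty]$. Neither our constants nor our networks depend on $p$.

**Definition 3.3** (Minimax risk). A procedure with budget $m$ draws one assignment $z$, measures at most $m$ units, and outputs an arbitrary estimate $\hat\tau$. The choice of each unit may depend on earlier measurements, and any known covariates may be used. Set

$$R_m=\inf_{\text{procedures}}\ \sup_{\|y\|_p\le1}\mathbb E(\hat\tau-\tau)^2 .$$

Outcomes under other exposures are unrestricted, and our lower bounds set them to zero. Noninteger budgets are rounded up. For $m\ge n$ we have $R_m=R_n$, which is within a factor 2 of the risk studied by Kandiros, Harshaw & Sävje (2026).

**Definition 3.4** (Learning curve). A function $f:[0,\infty)\to[0,\infty)$ is a *learning curve* if there are networks $G_N$, with effects, such that for every $x\ge0$,

$$R_{N^x}(G_N)=N^{-f(x)+o(1)}\qquad(N\to\infty).$$

Formula (1) would allow only $f(x)=\min(x,x_*)$ with $x_*\in[0,\infty]$.

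## 4. Method

The argument has two steps. We first express $R_m$ through a geometric modulus, which yields the necessary conditions. We then construct networks with a prescribed modulus.

### 4.1. Finite-sample bounds for every network

A *configuration* consists of numbers $\sigma_c\ge0$ with $\|\sigma\|_p\le1$ and vectors $v_c$ in the unit ball of some Euclidean space.

**Definition 4.1** (Modulus). For $\eta>0$, let

$$\omega(\eta)=\sup_{\sigma,v}\ \min_z\ \max\Big\{\operatorname{avg}\sigma_c\langle u,v_c\rangle:\ |u|\le1,\ \ |\langle u,v_c\rangle|\le\eta\ \text{ for all }c\in S(z)\Big\}.$$

The modulus is large when every assignment leaves some signal that is faint on the revealed cells but has a large population mean.

**Lemma 4.2.** *For every network, effect and integer $m\ge1$,*

$$\tfrac1{500}\,\omega(m^{-1/2})^2\le R_m\le4\,\omega(m^{-1/2})^2 .$$

The proof is in Appendix A. To bound $\omega$ from above we use weights. An *$(\varepsilon,L)$-design* is a random pair $(z,W)$, with $W$ a real vector supported on $S(z)$, such that for all $y$ and all $\sigma\ge0$,

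$$\mathbb E\big(\operatorname{avg}(W-1)y\big)^2\le\varepsilon^2\|y\|_2^2,\qquad \mathbb E\operatorname{avg}|W|\sigma\le L\|\sigma\|_2 .$$

It is *unbiased* if $\mathbb EW=1$. Write $rG$ for $r$ disjoint copies of $G$.

**Lemma 4.3** (Properties of the modulus).

1. *$\omega$ is nondecreasing, $\omega(1)=1$, and $\omega(\beta\eta)\ge\beta\omega(\eta)$ for $0<\beta\le1$.*
2. *$\omega(\eta^k)\ge\omega(\eta)^k$ for even $k\ge2$.*
3. *An $(\varepsilon,L)$-design gives $\omega(\eta)\le\varepsilon+\eta L$ for all $\eta$.*
4. *A disjoint union of $J$ networks of equal size has $J^{-1}\max_j\omega_j\le\omega\le\max_j\omega_j$.*
5. *$\omega_{rG}(\eta/\sqrt r)\ge\omega_G(\eta)/\sqrt r$. An unbiased $(\varepsilon,L)$-design on $G$ gives an $(\varepsilon/\sqrt r,L)$-design on $rG$.*

We prove this in Appendix B. Parts 1 and 2, with Lemma 4.2, immediately give the following.

**Theorem 4.4** (Even-power law). *For every network and effect, $1/500\le R_1\le4$. For all integers $1\le m\le m'$ and even $k\ge2$,*

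$$\frac{m}{2000\,m'}R_m\le R_{m'}\le R_m,\qquad R_{m^k}\ge\frac1{500}\Big(\frac{R_m}4\Big)^k .$$

### 4.2. Networks that force extrapolation

We first build a continuous sampling problem and then turn it into a network.

**Definition 4.5** (Template). A *template with gap $t>0$* consists of a random type $\theta$, an independent random label $\alpha$, and vectors $v_\theta,u_\alpha$ in a Euclidean unit ball, with $\mathbb E_\theta\langle u_\alpha,v_\theta\rangle\ge t$ for every $\alpha$. An *$(\varepsilon,L)$-kernel of width $\eta$* is a bounded function $K(\alpha,\theta)$ such that:

- $K(\alpha,\theta)=0$ unless $|\langle u_\alpha,v_\theta\rangle|\le\eta$;
- $\mathbb E_\alpha K(\alpha,\theta)=1$ for every $\theta$;
- the $L^2$ integral operators with kernels $K-1$ and $|K|$ have norms at most $\varepsilon$ and $L$, respectively.

Let $g,h$ be independent uniform unit vectors in $\mathbb R^D$ and put $s=\langle g,h\rangle$. Let $b$ be an independent, finitely valued random variable with mean $\bar b>0$ and $|b-\bar b|\le D^{-1/2}$.

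The *spherical template* has types $\theta=(g,b_1,\dots,b_D)$, where the $b_j$ are independent copies of $b$. Its labels are $\alpha=(h,j)$, with $j$ uniform in $\{1,\dots,D\}$. With $\mathbf e_j$ the $j$th basis vector, its vectors are

$$v_\theta=(g,\ b_1-\bar b,\dots,b_D-\bar b,\ 1)/\sqrt3,\qquad u_\alpha=(-h,\ \mathbf e_j,\ \bar b)/\sqrt3 .$$

Then $\langle u_\alpha,v_\theta\rangle=(b_j-s)/3$, so the gap is $\bar b/3$. Each label gives access only to a thin, off-center slice of the types.

**Lemma 4.6** (Extrapolation of order $k$). *For each integer $k\ge0$ there are $C_k$ and $D_k\ge512(k+1)$ with the following property. Suppose $D\ge D_k$, $D^{-1/2}\le T\le1/16$, $|b|\le T$ and $0<\eta\le T$. Put $A_d=(4T+4\sqrt{d/D})^d$. Then the spherical template has a kernel of width $\eta$ with*

$$\varepsilon=2A_{k+1},\qquad L=C_k(T/\eta)^k,\qquad \sup|K|\le C_k\eta^{-k-1}\exp(4DT^2).$$

*If $\mathbb E(s-b)^{k+1}=0$, one may take $\varepsilon=2A_{k+2}$.*

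The last statement gains an order of accuracy at no cost in $L$. A skewed shift makes this gain available at all even orders $k\ge2$ up to any fixed bound.

**Lemma 4.7** (Skewed shift). *For each $J\ge2$ there is $c_J>0$ such that, for every $D\ge3$, some finitely valued $b$ satisfies*

$$|b|\le\tfrac12D^{-1/2},\qquad \bar b=c_JD^{-1/2},\qquad \mathbb E(s-b)^i=0\quad(i=3,5,\dots,2J-1).$$

Both lemmas are proved in Appendix C.

Interference imposes only pairwise conflicts. We must therefore prevent an experiment from combining pieces of different slices. For this we use the generalized hexagon of prime power order $q$ (see Brouwer et al., 1989, §6.5). Its point–line incidence graph is $(q+1)$-regular, has $(q^6-1)/(q-1)$ vertices on each side, has girth 12, and has second largest eigenvalue $\sqrt{3q}$.

---

**Algorithm 1** From a template to a network

**Require:** a template, a width $\eta$, a number $B$, and a population size $n\ge B^{61}$.

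1. Take the generalized hexagon whose order $q$ is the power of two in $[B^4,2B^4)$.
2. Independently draw $n_0=\lceil B^8\rceil$ types and a label $\alpha_\ell$ for each line $\ell$. A *site* is a pair $(\theta,\pi)$ of one of the $n_0$ draws and a point. Let $n_1$ be the number of sites.
3. Let the *block* $E_\ell$ consist of the sites with $\pi\in\ell$ and $|\langle u_{\alpha_\ell},v_\theta\rangle|\le\eta$. Call two sites *linked* if their points differ and they share a block.
4. Place $\lfloor(n-n_1^2)/n_1\rfloor$ *main units* at every site.
5. For the DTE, join two main units when their sites have different points and are not linked. For the GATE, add one *connector* unit for each unordered pair of unlinked sites, equal sites included, and join it to all main units at those sites.
6. Add isolated units until there are $n$ units.

---

**Lemma 4.8** (Embedding). *There is an absolute constant $B_0$ such that the following holds. Let a template with gap $t$ have $(\varepsilon_j,L_j)$-kernels $K_1,\dots,K_J$ of width $\eta$, and let*

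$$B\ge\max_j\{B_0,\ 1/t,\ 1/\varepsilon_j,\ \sup|K_j|\}.$$

*For the DTE or the GATE and every $n\ge B^{61}$, Algorithm 1 produces, with positive probability, a network that has $\omega(\eta)\ge t/20$ and a $(12\sqrt J\varepsilon_j,12\sqrt JL_j)$-design for each $j$.*

*For the DTE there is also such a network on $n_1\le B^{29}$ units with unbiased designs, if 12 is replaced by 24.*

The proof is in Appendix D.

### 4.3. All learning curves

Call $f$ *admissible* if $f(0)=0$ and

$$0\le f(x')-f(x)\le x'-x\quad(x\le x'),\qquad f(kx)\le kf(x)\quad(k=2,4,6,\dots).$$

**Theorem 4.9** (Characterization).

1. *Every learning curve is admissible.*
2. *Every admissible function is a learning curve for the DTE, and also for the GATE.*
3. *Let $f\not\equiv0$ be admissible and let $\mathcal X\subset(0,\infty)$ be finite. There is $C$ such that, for either effect and all large $N$, some network on at most $N^C$ units satisfies*

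$$C^{-1}N^{-f(x)}\le R_{N^x}\le CN^{-f(x)}\qquad\text{for all }x\in\mathcal X .$$

The proof is in Appendix E.

*Remark 4.10.* The function $f(x)=\gamma x$ is admissible for $0<\gamma\le1$. So an attainable risk $\varepsilon$ can require $\Omega(\varepsilon^{-1/\gamma})$ measurements. Curves need not be concave, and may alternate repeatedly between plateaus and parametric decay. For example,

$$f(x)=\min_{k\in\{0,1,2,4,6,\dots\}}\{k/2+(x-k)_+\}$$

is admissible, because the index set is closed under multiplication by even integers. It gives networks with $R_N\asymp N^{-1/2}$ and $R_{N^3}\asymp N^{-2}\asymp R_N^4$. Theorem 4.4 is therefore false for $k=3$, whatever the constants.

## 5. Additional discussion: consistency

Say that budgets $m_n$ *preserve consistency* if $R_n(G_n)\to0$ implies $R_{m_n}(G_n)\to0$ for every sequence of networks $G_n$ on $n$ units. Under (1), any $m_n\to\infty$ would do.

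**Theorem 5.1** (Consistency threshold). *For the DTE and for the GATE, budgets $m_n$ preserve consistency if and only if*

$$\liminf_{n\to\infty}\frac{\log m_n}{\log n}>0 .$$

Thus $n^{0.01}$ measurements give consistency whenever a census does, while $\exp(\sqrt{\log n})$ measurements may not. The proof is in Appendix F.

## 6. Additional discussion: nonnegative weights and sparse networks

Call an estimator *nonnegatively weighted* if it equals $2\operatorname{avg}Wy$, where $W\ge0$ is supported on $S(z)$ and does not depend on the outcomes. This class includes the HT, Hájek and difference-in-means estimators for the two exposures.

If such weights satisfy the first inequality in the definition of a design, they satisfy the second with $L=1+\varepsilon$. The conflict graph design therefore gives $R_m=O(1/m+\lambda/n)$. In particular $R_m\asymp1/m$ for $m\le n/\lambda$, and the new behavior occurs only beyond that budget.

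**Corollary 6.1.** *For the DTE and for the GATE, there is a sequence of networks on which $R_n\to0$ for $p=2$, yet every nonnegatively weighted estimator, under every design, has worst-case risk bounded away from zero on $\{\|y\|_\infty\le1\}$.*

The networks of Algorithm 1 have units of very large degree. For the DTE this can be avoided.

**Proposition 6.2.** *For the DTE, the network $G$ in Theorem 4.9(3) can be chosen so that, for all $r\ge1$ and $x\in\mathcal X$,*

$$C^{-1}N^{-f(x)}/r\le R_{rN^x}(rG)\le CN^{-f(x)}/r .$$

Take $f(x)=x/2$ and $\mathcal X=\{1,2\}$, fix $N$, and let $r\to\infty$. The degrees stay below $N^C$, and (1) fails at $m=rN$ by a factor of order $\sqrt N$. Proposition 6.2 is proved in Appendix E and Corollary 6.1 in Appendix F.

## 7. Conclusion and Discussion

The costs of interference and of limited measurement need not add. On the scale of exponents, Theorem 4.9 lists every way in which they can combine.

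The hard networks are constructed for the purpose, and we do not claim that observed social networks resemble them. We have not optimized the constants or the polynomial bound on their size. The general upper bound in Lemma 4.2 is not an efficient algorithm. Two questions remain: which familiar classes of networks satisfy (1), and whether Proposition 6.2 holds for the GATE.

## References

Addanki, R., Arbour, D., Mai, T., Musco, C., and Rao, A. Sample constrained treatment effect estimation. *NeurIPS*, 2022.

Alon, N. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.

Atkinson, K. and Han, W. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

Braverman, M., Cohen, G., and Garg, S. Hitting sets with near-optimal error for read-once branching programs. *STOC*, 2018.

Brouwer, A., Cohen, A., and Neumaier, A. *Distance-Regular Graphs*. Springer, 1989.

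Cortez, M., Eichhorn, M., and Yu, C. L. Staggered rollout designs enable causal inference under interference without network knowledge. *NeurIPS*, 2022.

Donoho, D. and Liu, R. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

Fan, K. Minimax theorems. *PNAS*, 1953.

Ghadiri, M., Arbour, D., Mai, T., Musco, C., and Rao, A. Finite population regression adjustment and non-asymptotic guarantees for treatment effect estimation. *NeurIPS*, 2023.

Gill, R. and Levit, B. Applications of the van Trees inequality. *Bernoulli*, 1995.

Kandiros, V., Harshaw, C., and Sävje, F. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

Kandiros, V., Pipis, C., Daskalakis, C., and Harshaw, C. The conflict graph design. arXiv:2411.10908, 2024.

Karwa, V. and Airoldi, E. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

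Klartag, B. and Regev, O. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. Sample complexity of population recovery. *COLT*, 2017.

Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation. arXiv:1902.05616, 2019.

Sudijono, T., Dobriban, E., and Tchetgen Tchetgen, E. Sharp minimax theory for randomized experiments. arXiv:2608.13822, 2026.

Zhang, Z., Wang, H., Li, H., and Lin, Z. Active treatment effect estimation via limited samples. *ICML*, 2025.

# Supplementary Material

## A. The proof of Lemma 4.2

Put $\eta=m^{-1/2}$.

**The upper bound.** A linear rule chooses $z$ and outputs a fixed linear combination of at most $m$ cells of $S(z)$. The risk of a finite mixture of linear rules is bilinear in the mixture and in $yy^\top$. The convex hull of $\{yy^\top:\|y\|_p\le1\}$ is compact. The minimax theorem needs only one compact side (Fan, 1953), so it suffices to find a good rule for each matrix $\Sigma$ in this hull.

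Write $\Sigma_{cc'}=\sigma_c\sigma_{c'}\langle v_c,v_{c'}\rangle$, with $\sigma_c=\Sigma_{cc}^{1/2}$ and with $v_c=0$ when $\sigma_c=0$. Convexity of $\|\cdot\|_{p/2}$ gives $\|\sigma\|_p\le1$, so this is a configuration. Let $\bar v=\operatorname{avg}\sigma_cv_c$ and choose the minimizing $z$ in Definition 4.1. Convex duality identifies the inner maximum with

$$\min_w\ \Big|\bar v-\sum_{c\in S(z)}w_cv_c\Big|+\eta\sum_c|w_c| ,$$

which is therefore at most $\omega(\eta)$.

Take a minimizer $w$. It vanishes where $v_c=0$. Draw $m$ independent cells with probabilities proportional to $|w_c|$, and let $w'$ be the resulting unbiased estimate of $w$ (take $w'=0$ if $w=0$). Then

$$\mathbb E\Big|\bar v-\sum_cw'_cv_c\Big|^2\le\Big|\bar v-\sum_cw_cv_c\Big|^2+\frac{(\sum_c|w_c|)^2}m\le\omega(\eta)^2 .$$

For some realization of $w'$, the rule $2\sum_cw'_cy_c/\sigma_c$ thus has risk at most $4\omega(\eta)^2$ against $\Sigma$.

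**The lower bound.** Fix a configuration. Let $\xi$ be a standard Gaussian vector, and let $\zeta_c\sim N(0,\nu_c)$ be independent, with $\nu_c=2-|v_c|^2\ge1$. Use the prior

$$y_c=\sigma_c\sin X_c,\qquad X_c=\langle\xi,v_c\rangle+\zeta_c .$$

It is supported on $\{\|y\|_p\le1\}$.

Condition on the procedure's internal randomness, which fixes $z$. Let $u$ be feasible for $z$ in Definition 4.1, and put $\phi_c=\langle u,v_c\rangle$. Let $I_c$ indicate that cell $c$ is measured. Note that $I_c$ does not depend on $\zeta_c$. Define

$$U=\langle u,\xi\rangle-\sum_cI_c\phi_c\zeta_c/\nu_c .$$

Call the sequence of measured values $X_c$ the transcript. The joint density of $\xi$ and the transcript is the density of $\xi$ times the Gaussian densities of the measured $\zeta_c=X_c-\langle\xi,v_c\rangle$. Its logarithmic derivative in $\xi$ along $u$ is $-U$. Hence $\mathbb E[U\mid\text{transcript}]=0$, and $\mathbb E\hat\tau U=0$ whenever the Bayes risk is finite. In measurement order, the terms of $U$ are martingale differences, so $\mathbb EU^2\le1+m\eta^2=2$.

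Gaussian integration by parts gives

$$\mathbb E[U\sin X_c]=\phi_c\big(e^{-1}-\mathbb E[I_c\cos X_c]\big).$$

Integrating over $\zeta_c$ first shows that $|\mathbb E[I_c\cos X_c]|\le e^{-1/2}\mathbb EI_c$. Let $\varrho$ be the conditional Bayes risk. Cauchy–Schwarz applied to $\mathbb E(\tau-\hat\tau)U$ yields

$$\sqrt{\varrho/2}\ \ge\ e^{-1}\operatorname{avg}\sigma_c\phi_c-e^{-1/2}\eta\operatorname{avg}\sigma_c\mathbb EI_c . \tag{2}$$

This holds for every value of the internal randomness. Optimizing over $u$ and over the configuration gives

$$\sqrt{R_m/2}\ge\omega(\eta)/e-0.607\eta .$$

Now apply (2) with $\sigma_c=v_c=1$ and $u=\eta$. At most half of the cells are measured, so

$$\sqrt{R_m/2}\ge(e^{-1}-e^{-1/2}/2)\eta\ge0.064\eta .$$

Together these give $\omega(\eta)\le29\sqrt{R_m/2}$. ∎

## B. The proof of Lemma 4.3

**Part 1.** Monotonicity is clear, and $\omega\le1$ because $\operatorname{avg}\sigma\le1$. The choice $\sigma_c=v_c=u=1$ gives $\omega(1)=1$. For the last claim, replace $u$ by $\beta u$.

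**Part 2.** Replace $v_c$ and $u$ by their $k$th tensor powers. Each $\phi_c=\langle u,v_c\rangle$ becomes $\phi_c^k$. Since $k$ is even and $\operatorname{avg}\sigma\le1$, Hölder's inequality gives $\operatorname{avg}\sigma\phi^k\ge(\operatorname{avg}\sigma|\phi|)^k$.

**Part 3.** For any realization $(z,W)$ and any $u$ feasible for $z$,

$$\operatorname{avg}\sigma_c\langle u,v_c\rangle\le|\operatorname{avg}(1-W_c)\sigma_cv_c|+\eta\operatorname{avg}|W|\sigma .$$

Apply the first design inequality to each coordinate of $\sigma_cv_c$ and sum. Since $\|\sigma\|_2\le1$, the right side has mean at most $\varepsilon+\eta L$. Some realization is no larger than its mean.

**Part 4.** For the lower bound, extend a configuration on one component by zeros. For the upper bound, let $\beta_j$ be the normalized $p$-norm of $\sigma$ on component $j$, and choose the minimizing assignment on each component. A vector $u$ feasible for the union is feasible for every component. Its value is therefore at most $J^{-1}\sum_j\beta_j\omega_j\le\max_j\omega_j$.

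**Part 5.** Repeat a configuration in $r$ orthogonal spaces and use $u=(u_1,\dots,u_r)/\sqrt r$, with $u_i$ optimal on copy $i$. For the second claim, run the design independently on the copies. The errors are independent and centered, so their variances add. ∎

## C. The proofs of Lemmas 4.6 and 4.7

Let $P_{d,D}$ be the Gegenbauer polynomial of degree $d$ for the unit sphere in $\mathbb R^D$, with $P_{d,D}(1)=1$. We use the following classical facts (Atkinson & Han, 2012, Ch. 2).

- For $d\ge1$, $\mathbb EP_{d,D}(s)=0$.
- (Funk–Hecke.) If $y_d$ is a spherical harmonic of degree $d$ and $\varphi$ is bounded, then $\mathbb E_g[\varphi(\langle g,h\rangle)y_d(g)]=\mathbb E[\varphi(s)P_{d,D}(s)]\,y_d(h)$.
- $P'_{d,D}=\frac{d(d+D-2)}{D-1}P_{d-1,D+2}$.
- (Laplace.) $P_{d,D}(x)=\mathbb E(x+\mathrm i\sqrt{1-x^2}\,V)^d$, where $V$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$.

The density of $s$ is $\rho(x)=c(1-x^2)^{(D-3)/2}$ with $c\ge1/2$. Also $\mathbb Es^{2i}\le(2i-1)!!/D^i\le(i/D)^i$, and hence

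$$(\mathbb E|s|^i)^{1/i}\le\sqrt{i/D}\qquad(i=1,2,\dots). \tag{3}$$

Below, $C_k$ may change from line to line.

**Step 1: The kernel.** Choose a smooth $\kappa$, compactly supported in $(-1,1)$, with integral 1, vanishing moments of orders $1,\dots,k+1$, and $\int|\kappa|\le2$. To obtain it, take a narrow smooth probability density at zero and cancel its small moments using fixed smooth functions dual to $1,x,\dots,x^{k+1}$.

Let $\mu_i(b)=\mathbb E_s(s-b)^i$ and set

$$\psi_b(x)=\sum_{i=0}^k\frac{(-1)^i\mu_i(b)}{i!\,\eta^{i+1}}\,\kappa^{(i)}\Big(\frac{x-b}\eta\Big),\qquad K(\alpha,\theta)=\frac{\psi_{b_j}(\langle g,h\rangle)}{\rho(\langle g,h\rangle)} .$$

This kernel has the required support. For every polynomial $F$, integration by parts gives

$$\int\psi_bF=\sum_{i=0}^k\frac{\mu_i(b)}{i!}\int F^{(i)}(b+\eta x)\kappa(x)\,dx. \tag{4}$$

In particular $\int\psi_b=1$, so $\mathbb E_\alpha K=1$.

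By (3), $|\mu_i(b)|\le C_kT^i$, so $\int|\psi_b|\le C_k(T/\eta)^k$. This bounds every row mean and column mean of $|K|$, and Schur's test gives the stated $L$. The bound on $\sup|K|$ follows from $\rho(x)\ge\frac12\exp(-4DT^2)$ for $|x|\le2T$.

**Step 2: Low degrees.** Put $\lambda_d(b)=\int\psi_bP_{d,D}$. For $\deg F\le k+1$, the integrals on the right of (4) equal $F^{(i)}(b)$. Taylor's formula then gives

$$\lambda_0=1,\qquad\lambda_1=\dots=\lambda_k=0,\qquad\lambda_{k+1}(b)=-c'\mu_{k+1}(b),$$

where $c'$ is the leading coefficient of $P_{k+1,D}$.

**Step 3: High degrees.** Let $d>k\ge i$ and $|x|\le2T$. The derivative and Laplace formulas give

$$\frac{|P_{d,D}^{(i)}(x)|}{i!}\le\binom di\Big(1+\frac{d-1}{D-1}\Big)^i\,\mathbb EQ^{d-i},\qquad Q=\sqrt{x^2+(1-x^2)V^2},$$

where $V$ is now a coordinate in dimension $D+2i-1$.

Suppose first that $d\le D/256$. Since $Q\le|x|+|V|$, inequality (3) gives

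$$\mathbb EQ^{d-i}\le(2T+2\sqrt{d/D})^{d-i},\qquad|\mu_i(b)|\le(T+\sqrt{d/D})^i .$$

By (4) and the binomial theorem, $|\lambda_d|\le2A_d$. The sequence $A_d$ decreases in this range, because $A_{d+1}/A_d\le\frac12(1+1/d)^{d/2}<1$.

Suppose next that $d>D/256$, so that $d-i\ge d/2$. From $Q^2\le\exp(-(1-V^2)/2)$ we get

$$Q^{d-i}\le\exp\big(-d(1-V^2)/8\big)\le C_k\big(d(1-V^2)\big)^{-3k-2}.$$

The mean of $(1-V^2)^{-3k-2}$ is a ratio of beta integrals that tends to 1 as $D\to\infty$. For $D_k$ large enough, it follows that

$$|\lambda_d|\le C_kd^{2k}d^{-3k-2}\le C_kD^{-k-2}\le A_{k+2}.$$

Combining the two ranges, $|\lambda_{k+1}|\le2A_{k+1}$, and $|\lambda_d|\le2A_{k+2}\le2A_{k+1}$ for all $d\ge k+2$.

**Step 4: The operator norm.** Write $\mathbf b=(b_1,\dots,b_D)$. Expand a square-integrable $y(g,\mathbf b)$ as $\sum_dy_d(g,\mathbf b)$ in harmonics of $g$. By Funk–Hecke,

$$\mathbb E_\theta[(K-1)y]=\sum_{d>k}\mathbb E_{\mathbf b}[\lambda_d(b_j)\,y_d(h,\mathbf b)].$$

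For each $j$ the summands are orthogonal functions of $h$. The $d$th has mean square at most $\sup_b\lambda_d(b)^2\,\mathbb Ey_d^2$. This proves the claim with $\varepsilon=2A_{k+1}$.

If $\mathbb E(s-b)^{k+1}=0$, the variables $\lambda_{k+1}(b_1),\dots,\lambda_{k+1}(b_D)$ are centered and independent, hence orthogonal. By Bessel's inequality, the mean square over $(h,j)$ of the term $d=k+1$ is at most $4A_{k+1}^2D^{-1}\mathbb Ey_{k+1}^2$. Since $A_{k+1}D^{-1/2}\le A_{k+2}$, we may take $\varepsilon=2A_{k+2}$. ∎

**Proof of Lemma 4.7.** Put $Z=\sqrt D\,b$. By the symmetry of $s$, the required equations are

$$\sum_{l\le i,\ l\text{ odd}}\binom il\,\mathbb EZ^l\ \mathbb E(\sqrt D\,s)^{i-l}=0\qquad(i=3,5,\dots,2J-1).$$

This triangular system determines $\mathbb EZ^3,\dots,\mathbb EZ^{2J-1}$ as multiples of $\mathbb EZ=c_J$. By (3), the multipliers are bounded in terms of $J$ alone.

Give $Z$ mass $(1\pm\beta_r)/(2J)$ at $\pm r/(2J)$, for $r=1,\dots,J$. Its odd moments are $J^{-1}\sum_r\beta_r(r/2J)^l$. The first $J$ of these form an invertible Vandermonde system in the $\beta_r$. For $c_J$ small enough, its solution has $|\beta_r|\le1$, so the masses are nonnegative. ∎

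## D. The proof of Lemma 4.8

For $B_0$ large, $n_1\le128B^{28}\le B^{29}$. Fewer than $n_1^2+n_1$ units are not main, and they form at most a fraction $B^{-2}$ of the population.

**Step 1: A good draw.** Let $F(\alpha,\theta)$ be a kernel with $|F|\le2B$. Its squared operator norm is the norm of $\mathbb E_\theta[F(\cdot,\theta)\otimes F(\cdot,\theta)]$. Replacing this mean by an average over $n_0$ independent types changes it by at most $4B^2/\sqrt{n_0}$ in expected Hilbert–Schmidt norm. Repeat the argument for the labels, of which there are at least $n_0$. The sampled kernel $\hat F$, with uniform measures on both sides, satisfies

$$\mathbb E\|\hat F\|_{\rm op}^2\le\|F\|_{\rm op}^2+8B^{-2}.$$

Apply this to $K_j-1$ and to $|K_j|$, noting that $\varepsilon_j\ge1/B$ and $L_j\ge1$. By Markov's inequality, with probability at least $3/4$:

(a) for all $j$, the sampled norms of $K_j-1$ and $|K_j|$ are at most $9\sqrt J\varepsilon_j$ and $9\sqrt JL_j$.

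By Chebyshev's inequality, except with probability $4/(t^2n_0)\le4B^{-6}$:

(b) the average of the sampled $v_\theta$ is within $t/2$ of $\mathbb Ev_\theta$.

For the unbiased version we need one more property. Each point lies on $q+1\ge B^4$ lines with independent labels. By Hoeffding's inequality, for a given $j$ the following fails with probability at most $n_1e^{-B^2/8}$:

(c) at every site $(\theta,\pi)$, the average of $K_j(\alpha_\ell,\theta)$ over lines $\ell\ni\pi$ is at least $1/2$.

We need (c) for only $O(\log B)$ kernels. Indeed, we may assume $L_j\le B$, and within each dyadic range of $L_j$ keep just a kernel with the smallest $\varepsilon_j$. If $J\le B$ we keep all kernels. If $J>B$ we apply the argument to the retained ones, whose number is below $J/4$, which absorbs the loss of a factor 2 in $L_j$. So we may assume $J\le B$, and then (a)–(c) hold together with positive probability for $B_0$ large. Fix such a draw.

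**Step 2: What an assignment reveals.** For an assignment $z$, let $\mathcal T_a$ be the set of sites at which some main unit has exposure $a$. We claim that, for some $a$, the set $\mathcal T_a$ involves at most one point or lies within one block.

For the DTE, the units with exposure 1 form an independent set. So any two sites of $\mathcal T_1$ with different points are linked. Suppose there are at least two points. They are pairwise collinear, and the absence of cycles of length 4 and 6 puts them all on one line $\ell$. Each site of $\mathcal T_1$ is linked to another, and $\ell$ is the only line through their points. Hence $\mathcal T_1\subseteq E_\ell$.

For the GATE, every site of $\mathcal T_1$ is linked to every site of $\mathcal T_0$. Otherwise their connector would be both treated and untreated. Suppose $\mathcal T_1$ has distinct points $\pi_1,\pi_2$ and $\mathcal T_0$ has distinct points $\pi_1',\pi_2'$. The four two-step paths between these pairs use at most eight edges of the incidence graph, so they form a tree.

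If $\pi_1'$ and $\pi_2'$ were at distance 4 in this tree, both $\pi_1$ and $\pi_2$ would be their midpoint. So they are joined through a line $\ell$. A vertex of the tree at distance 2 from both must be adjacent to $\ell$. As $\pi_1$ was arbitrary, every point of $\mathcal T_1$ lies on $\ell$. Each site of $\mathcal T_1$ is linked to a site at $\pi'_1\in\ell$, so again $\mathcal T_1\subseteq E_\ell$.

**Step 3: The lower bound.** Give a main cell at site $(\theta,\pi)$ the scale $\sigma_c=1$ and the vector $(v_\theta,\mathbf e_\pi,1)/\sqrt3$. Use orthogonal copies of the space for the two arms, and set $\sigma_c=0$ and $v_c=0$ on all other cells.

Given $z$, choose $u$ in the copy for the arm $a$ found in Step 2.

- If $\mathcal T_a\subseteq E_\ell$, take $u=(u_{\alpha_\ell},0,0)$. It is feasible, and by (b) its value is at least $\frac34\cdot\frac12\cdot\frac t{2\sqrt3}$.
- If $\mathcal T_a$ involves no point other than $\pi$, take $u=(0,-\mathbf e_\pi,1)/\sqrt2$. It is orthogonal to the vector of every revealed cell, and its value is at least $\frac34\cdot\frac12\cdot\frac1{2\sqrt6}$.

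Since $t\le1$, both values exceed $t/20$.

**Step 4: The designs.** Fix $K=K_j$. Draw a uniform line $\ell$ and an independent fair bit $a(\pi)$ for each $\pi\in\ell$. Treat the main units in $E_\ell$ with $a(\pi)=1$. For the GATE, also treat their connectors. Treat nobody else. By construction, every main unit in $E_\ell$ receives exposure $a(\pi)$.

With $\mathcal P$ the set of points, give each of these cells the weight

$$W=\frac{2|\mathcal P|}{q+1}K(\alpha_\ell,\theta),$$

and give all other cells weight zero.

Let $y(\theta,\pi,a)$ be the mean of $y$ over the main cells of arm $a$ at a site, and let $\bar y(\theta)$ be its mean over $(\pi,a)$. Put

$$\delta(\theta)=\frac1{q+1}\sum_{\pi\in\ell}y(\theta,\pi,a(\pi))-\bar y(\theta).$$

The eigenvalue bound for the hexagon and the independence of the bits give

$$\mathbb E\delta(\theta)^2\le\Big(\frac{3q}{(q+1)^2}+\frac1{q+1}\Big)\operatorname{avg}_{\pi,a}y(\theta,\pi,a)^2\le\frac4{B^4}\operatorname{avg}_{\pi,a}y(\theta,\pi,a)^2 .$$

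Over the main cells,

$$\operatorname{avg}_{\rm main}(W-1)y=\operatorname{avg}_\theta\,(K(\alpha_\ell,\theta)-1)\bar y(\theta)+\operatorname{avg}_\theta K(\alpha_\ell,\theta)\delta(\theta).$$

By (a) and $|K|\le B$, the main cells contribute at most $(9\sqrt J\varepsilon_j+2/B)\|y\|_2$ to the root mean square of $\operatorname{avg}(W-1)y$. By Cauchy–Schwarz, the other cells contribute at most $\|y\|_2/B$. The total is at most $12\sqrt J\varepsilon_j\|y\|_2$. The same decomposition with $|K|$ and $\sigma$ gives

$$\mathbb E\operatorname{avg}|W|\sigma\le(9\sqrt JL_j+2/B)\|\sigma\|_2\le12\sqrt JL_j\|\sigma\|_2 .$$

**Step 5: Unbiasedness.** For the DTE, use one main unit per site and no other units. Steps 2–4 are unchanged. Now $\mathbb EW_c$ is the average in (c), so it is at least $1/2$. The weights $W_c/\mathbb EW_c$ are unbiased. Their error at $y$ is the centered error of $W$ at the vector $(y_c/\mathbb EW_c)$, whose norm is at most $2\|y\|_2$. Both design parameters therefore at most double. ∎

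## E. The proofs of Theorem 4.9 and Proposition 6.2

**Part 1** follows by taking logarithms in Theorem 4.4.

**Part 3.** Admissibility gives $f(x)\le x$. It also gives $f(x)>0$ for $x>0$, since otherwise $f$ would vanish at all even multiples of $x$ and hence everywhere. Constants below depend only on $f$ and $\mathcal X$.

We build one network for each $x_0\in\mathcal X$. Use the spherical template with

$$D=\lceil N^{f(x_0)}\rceil,\qquad T=D^{-1/2},\qquad\eta=\min(T,N^{-x_0/2}),$$

and with $b$ from Lemma 4.7 for a fixed $J\ge2+\max\mathcal X/\min\mathcal X$. Its gap is at least $cN^{-f(x_0)/2}$.

For $x\in\mathcal X$, let $k<k^+$ be the consecutive members of $\{0,1,2,4,6,\dots\}$ with $kx_0\le x<k^+x_0$. Admissibility gives

$$f(x)\le k^+f(x_0),\qquad f(x)\le kf(x_0)+x-kx_0 . \tag{5}$$

If $k\le1$, then $k^+=k+1$. Otherwise $k^+=k+2$ and $\mathbb E(s-b)^{k+1}=0$. In both cases Lemma 4.6 supplies a kernel with

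$$\varepsilon\le CN^{-k^+f(x_0)/2},\qquad L\le CN^{k(x_0-f(x_0))/2}.$$

By (5),

$$\varepsilon+N^{-x/2}L\le CN^{-f(x)/2}. \tag{6}$$

Since $DT^2=1$, the suprema of these finitely many kernels are at most a fixed power of $N$. So are the reciprocals of the gaps and of the values of $\varepsilon$. Apply Lemma 4.8 with one common $B=N^{O(1)}$ and $n=\lceil B^{61}\rceil$. By (6) and Lemma 4.3(3), the network for $x_0$ satisfies

$$\omega(N^{-x_0/2})\ge cN^{-f(x_0)/2},\qquad\omega(N^{-x/2})\le CN^{-f(x)/2}\quad(x\in\mathcal X).$$

By Lemma 4.3(4), the disjoint union over $x_0\in\mathcal X$ has $\omega(N^{-x/2})\asymp N^{-f(x)/2}$ for every $x\in\mathcal X$. Lemma 4.2 completes the proof. Rounding the budget costs only a constant, by Lemma 4.3(1).

**Part 2.** Apply Part 3 with $\mathcal X_j=\{1/j,2/j,\dots,j\}$, and call the resulting constant $C_j$. Let $j=j(N)\to\infty$ so slowly that Part 3 applies and $\log C_j=o(\log N)$. Monotonicity of $R_m$ and continuity of $f$ give the required limit at every $x>0$. The case $x=0$ is covered by Theorem 4.4. For $f\equiv0$, use the admissible function $\min(x,1/j)$ at stage $j$. ∎

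**Proof of Proposition 6.2.** In Part 3, use the unbiased version of Lemma 4.8. The networks have equal size because $n_1$ depends only on $B$. By Lemma 4.3(3) and (5), $r$ copies of the network for $x_0$ satisfy

$$\omega\big((rN^{x_0})^{-1/2}\big)\ge\frac{cN^{-f(x_0)/2}}{\sqrt r},\qquad\omega\big((rN^x)^{-1/2}\big)\le\frac{CN^{-f(x)/2}}{\sqrt r}\quad(x\in\mathcal X).$$

Take the union over $x_0$ and apply Lemmas 4.3(4) and 4.2. ∎

## F. The proofs of Theorem 5.1 and Corollary 6.1

**Sufficiency.** Suppose $m_n\ge n^\delta$ for large $n$, and fix an even $k\ge1/\delta$. Then $R_{m_n^k}=R_n$, and Theorem 4.4 gives $R_{m_n}\le4(500R_n)^{1/k}$.

**Necessity.** Suppose the lower limit is zero. Fix $k$ and a budget $m$. Use Lemma 4.6 with $D=\lceil D_k\rceil$, the constant shift $b=T=1/16$, and $\eta=\min(1/16,m^{-1/2})$. The gap is $1/48$, whatever $k$ is, and $\varepsilon\le2^{-k}$. For a suitable $C'_k$, the number $B=C'_km^{(k+1)/2}$ meets the hypotheses of Lemma 4.8 with $J=1$, and also satisfies $B\ge L$.

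By assumption, there are arbitrarily large $n$ with $n\ge B^{61}$ when $m=m_n$. Choose one such $n(k)$ for each $k$, increasing in $k$. Lemma 4.8 gives a network on $n=n(k)$ units with

$$\omega(m_n^{-1/2})\ge\frac1{960},\qquad\omega(n^{-1/2})\le12\big(2^{-k}+n^{1/61-1/2}\big).$$

At all other sizes use the empty graph, for which $R_n=O(1/n)$. By Lemma 4.2, $R_n\to0$, while $R_{m_n}$ is at least an absolute constant $c_0>0$ along $n(k)$. ∎

**Proof of Corollary 6.1.** Take the subsequence of networks just constructed, with $m_n=\lceil\log(n+1)\rceil$. These networks do not depend on $p$. So $R_n\to0$ for $p=2$, while $R_{m_n}\ge c_0$ for $p=\infty$.

Suppose $2\operatorname{avg}Wy$, with $W\ge0$, has worst-case risk $\varrho$ on $\{\|y\|_\infty\le1\}$. Taking $y\equiv1$ shows that $\mathbb E(2\operatorname{avg}W)^2\le(2+\sqrt\varrho)^2$.

Draw $m_n$ cells independently with probabilities proportional to $W$, and output their mean outcome times $2\operatorname{avg}W$. Output zero if $W=0$. Given $W$, this estimate has mean $2\operatorname{avg}Wy$ and variance at most $(2\operatorname{avg}W)^2/m_n$. It uses at most $m_n$ measurements, so

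$$c_0\le\varrho+(2+\sqrt\varrho)^2/m_n .$$

Since $m_n\to\infty$, this forces $\varrho\ge c_0/2$ for all large $n$ in the subsequence. ∎
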